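# An Elementary Convergence Proof for the Fisher–Gale Auction with Nondecreasing Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Nesterov and Shikhman (J Oper Res Soc China 6:349–389, 2018) for price adjustment by auction. The setting is a productive Fisher market with compact convex consumption sets and concave, upper semicontinuous utilities that are nonnegative at zero. The consumers' confidence parameters are nondecreasing and tend to infinity with vanishing increments. Then the averaged utility prices have limits, and the highest offer prices together with the average consumption approach the corresponding set of Fisher–Gale equilibria. For square-root confidence parameters, the errors in revenue, welfare and feasibility are of order $1/\sqrt t$. The proof adds two one-step inequalities and passes to the limit. It needs no duality theorem, subdifferential calculus or prox-function. Examples show that neither monotonicity of the parameters nor semicontinuity can be dropped.

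**Keywords** Fisher–Gale equilibrium · Price adjustment · Auction · Potential function · Rate of convergence

**Mathematics Subject Classification** 91B50 · 91B26 · 90C25

## 1 Introduction

In a Fisher market, consumers with given wealths compete for fixed supplies of divisible goods [1]. For linear utilities, an equilibrium is obtained by maximizing the wealth-weighted sum of logarithmic utilities [2]. This remains true for concave utilities that are homogeneous of degree one [3]. For general concave utilities the two problems differ, and a quantitative comparison can be found in [4]. In [5], Nesterov and Shikhman interpret the logarithmic optimum as a Fisher–Gale equilibrium, in which each consumer converts utility into money at a personal utility price. They also propose a decentralized auction for reaching it. Their main result [5, Theorem 4.1] says that this auction converges, and that the rate $O(1/\sqrt t)$ is achievable.

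Our purpose is to prove this theorem directly from the rules of the auction. The proof in [5] has three parts. First, subdifferential calculus and prox-functions identify the auction with the quasi-monotone subgradient method of [6], which is analyzed by estimate sequences. Secondly, minimax duality relates the problem with individual prices, the problem with common prices and the welfare problem to each other. Thirdly, Lagrange multipliers, a lemma on quadratic penalties and optimality conditions turn the gap estimate into a statement about equilibria.

Let us review the related analyses. In [7], a dual subgradient method with averaging is applied to resource allocation. In [8], quasi-monotone methods are studied through a Lyapunov function containing the Bregman distance to a minimizer. In [9], a telescoping argument is combined with the dual averaging estimate of [10], and coupled constraints are handled by Lagrangian relaxation. In [11], the same telescoping converts an arbitrary regret bound into a bound for the last iterate. These arguments can replace the estimate sequences in the first part above. They do not treat the auction or the utility prices, and we know of no proof of the whole theorem other than that in [5].

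The proof below consists of one lemma and a passage to the limit. We follow the backlog of each consumer, i.e., the accumulated demand that has not been served. The one-step bounds for the revenue and for the squared backlog contain the same term with opposite signs, so their sum telescopes. The result is an inequality, (4.7), that holds for every test allocation. Each claim of the theorem then follows by a choice of this allocation. In particular, the existence of equilibrium prices and the absence of a duality gap become consequences of the proof. The auxiliary results of [5], namely Theorems 2.1, 3.1–3.3 and 4.2, Corollary 3.1, and Lemmas 3.1 and 4.1–4.3, are not invoked, and neither is any regret bound. We also prove that the limits of the utility prices exist, a point left implicit in [5].

The individual devices are known. Inequality (4.4) is the telescoping step of [6, 9, 11]. Squaring a backlog, as in (4.5), is familiar from approachability [12, 13] and from the drift analysis of queues [14]. Our Lemma 4.1 is the upper estimate of [5, Lemma 4.1], and our potential is a closed form of the quantity controlled there by estimate sequences. The quadratic inequality that gives the rate appears in [14]. Deriving a saddle point from a learning process is in the spirit of [15], and the uniqueness of the utility prices comes from the proportional fairness inequality, cf. [16]. Our contribution is to arrange these devices into a proof of the whole theorem that needs no optimization theory, and to supply the examples that delimit its statement.

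Section 2 fixes the market model, and Sect. 3 describes one round of the auction. The price adjustment and its convergence are the subject of Sect. 4. The Appendix contains three examples, none of which is used in the proof.

**Notation** The coordinates of $x\in\mathbb R^n$ are $x^{(j)}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. Inequalities, maxima, the positive part $(\cdot)_+$ and the product $\circ$ of vectors are taken coordinatewise. The index $i$ runs over the consumers $1,\dots,I$, and $j$ over the goods $1,\dots,n$. We put $\ln u=-\infty$ for $u\le0$.

## 2 Fisher–Gale Equilibrium

Consumer $i$ has a wealth $w_i>0$, a consumption set $X_i\subset\mathbb R^n_+$ and a utility function $u_i:X_i\to\mathbb R$. The producers together supply $e\in\mathbb R^n_+$. We write $X=X_1\times\dots\times X_I$. The following assumptions hold in Sects. 2–4.

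**Assumption 2.1** (*Consumers*) Each $X_i$ is convex and compact, and contains $0$. Each $u_i$ is concave and upper semicontinuous, and $u_i(0)\ge0$.

**Assumption 2.2** (*Productivity*) Some $\bar x\in X$ satisfies $\sum_i\bar x_i<e$ and $u_i(\bar x_i)>0$ for all $i$.

This is the model of [5] with its tacit conventions written out. Positive wealths are needed there for the utility prices to be positive. The inequality $u_i(0)\ge0$ is used in the proof of [5, Theorem 2.1(b)]. Upper semicontinuity makes the maxima in [5] attained, and the theorem fails without it (Example A.2).

**Definition 2.1** (*Fisher–Gale equilibrium* [5]) A pair $(p^*,x^*)\in\mathbb R^n_+\times X$ is a Fisher–Gale equilibrium w.r.t. the utility prices $q_1,\dots,q_I>0$ if

(i) for every $i$, the bundle $x_i^*$ maximizes $q_iu_i(y_i)-\langle p^*,y_i\rangle$ over $y_i\in X_i$, and $\langle p^*,x_i^*\rangle\le w_i$;

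(ii) $\sum_ix_i^*\le e$ and $\langle p^*,e-\sum_ix_i^*\rangle=0$.

The logarithmic welfare of an allocation $y\in X$ and its optimal value are

$$
\Phi(y)\stackrel{\rm def}{=}\sum_iw_i\ln u_i(y_i),\qquad
\Phi^*\stackrel{\rm def}{=}\max\Big\{\Phi(y)\;\Big|\;y\in X,\ \sum_iy_i\le e\Big\}.
$$

By Assumption 2.1, the functions $u_i$ and $\Phi$ are bounded above.

## 3 Auction Design

In one round of the auction, consumer $i$ announces individual prices $p_i\in\mathbb R^n_+$ and demands a bundle

$$
\hat x_i\in\arg\max_{y_i\in X_i}\big[w_i\ln u_i(y_i)-\langle p_i,y_i\rangle\big].
$$

Comparison with $\bar x_i$ shows that $u_i(\hat x_i)>0$. Every producer divides each good arbitrarily among the consumers who offer the highest price for it. Only the total deliveries $s_i$ to the consumers matter below. They satisfy

$$
s_i\ge0,\qquad\sum_is_i=e,\qquad\sum_i\langle p_i,s_i\rangle=\big\langle\max_ip_i,e\big\rangle .
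$$

As in [5], the total logarithmic revenue is

$$
\mathrm{TLR}(p_1,\dots,p_I)\stackrel{\rm def}{=}\max_{y\in X}\Big[\Phi(y)-\sum_i\langle p_i,y_i\rangle\Big]+\big\langle\max_ip_i,e\big\rangle .
$$

No individual price exceeds the highest one. Hence, for all $y\in X$ and all $s_i\ge0$ with $\sum_is_i=e$,

$$
\mathrm{TLR}(p_1,\dots,p_I)\ge\Phi(y)+\sum_i\langle p_i,s_i-y_i\rangle, \tag{3.1}
$$

$$
\mathrm{TLR}(p_1,\dots,p_I)\ge\Phi(y)+\Big\langle\max_ip_i,\;e-\sum_iy_i\Big\rangle. \tag{3.2}
$$

Equality holds in (3.1) when $y$ and $s$ are the demands and deliveries at the prices $p_1,\dots,p_I$.

## 4 Convergence to Fisher–Gale Equilibrium

Each consumer has a vector $\zeta_i>0$ of scaling coefficients and a sequence of confidence parameters $\chi_i[t]>0$. The initial prices $p_i[0]\ge0$ are arbitrary, and $z_i[-1]=0$.

**Algorithm AFGE** [5]. For $t=0,1,\dots$:

**Step 1** A round of the auction at the prices $p_i[t]$ gives demands $\hat x_i[t]$, deliveries $s_i[t]$ and excess supplies $g_i[t]=s_i[t]-\hat x_i[t]$.

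**Step 2** Each consumer records $z_i[t]=z_i[t-1]+g_i[t]$ and the backlog $a_i[t]=(-z_i[t])_+$.

**Step 3** The price forecast is

$$
p_i^+[t]=\frac{\zeta_i\circ a_i[t]}{\chi_i[t]}. \tag{4.1}
$$

**Step 4** The next prices are given by

$$
(t+2)\,p_i[t+1]=(t+1)\,p_i[t]+p_i^+[t]. \tag{4.2}
$$

The output consists of the highest offer prices, the average consumption, and the geometric means $q_i[t]$ of the utility prices $w_i/u_i(\hat x_i[r])$:

$$
p[t]=\max_ip_i[t],\qquad x[t]=\frac1{t+1}\sum_{r=0}^t\hat x[r],\qquad q_i[t]=\frac{w_i}{v_i[t]},
\quad\text{where}\quad v_i[t]=\Big(\prod_{r=0}^tu_i(\hat x_i[r])\Big)^{\frac1{t+1}}.
$$

We measure progress by the quantities used in [5]:

$$
\mathrm{TLR}[t]=\mathrm{TLR}(p_1[t],\dots,p_I[t]),\qquad F[t]=\Big\|\Big(\sum_ix_i[t]-e\Big)_+\Big\|^2,
$$

$$
\Phi_{\rm av}[t]=\frac1{t+1}\sum_{r=0}^t\Phi(\hat x[r])=\sum_iw_i\ln v_i[t].
$$

With $\chi_i[-1]=\chi_i[0]$, the remainder terms are

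$$
b_t=\frac1{t+1}\sum_i\sum_{r=0}^t\frac1{\chi_i[r-1]},\qquad d_t=\frac1{t+1}\sum_i\chi_i[t].
$$

**Lemma 4.1** *If the confidence parameters are nondecreasing, then there are constants $c,C>0$ such that*

$$
\mathrm{TLR}[t]+\frac c{d_t}F[t]\le\Phi_{\rm av}[t]+Cb_t,\qquad t\ge0. \tag{4.3}
$$

*Proof* Let $t\ge1$. We use (3.1) twice with the demands and deliveries of round $t$:

$$
\mathrm{TLR}[t]=\Phi(\hat x[t])+\sum_i\langle p_i[t],g_i[t]\rangle,\qquad
\mathrm{TLR}[t-1]\ge\Phi(\hat x[t])+\sum_i\langle p_i[t-1],g_i[t]\rangle .
$$

By (4.2), it follows that

$$
(t+1)\,\mathrm{TLR}[t]-t\,\mathrm{TLR}[t-1]\le\Phi(\hat x[t])+\sum_i\langle p_i^+[t-1],g_i[t]\rangle. \tag{4.4}
$$

Next, consider the weighted squared backlog

$$
B[t]\stackrel{\rm def}{=}\sum_{i,j}\frac{\zeta_i^{(j)}}{2\chi_i[t]}\big(a_i^{(j)}[t]\big)^2 .
$$

Step 2 gives $0\le a_i^{(j)}[t]\le\big|a_i^{(j)}[t-1]-g_i^{(j)}[t]\big|$. We square this inequality and use $\chi_i[t]\ge\chi_i[t-1]$ and (4.1):

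$$
B[t]-B[t-1]\le-\sum_i\langle p_i^+[t-1],g_i[t]\rangle+\sum_i\frac G{\chi_i[t-1]}. \tag{4.5}
$$

Here $G>0$ is a uniform bound for $\frac12\langle\zeta_i\circ g_i[t],g_i[t]\rangle$. It exists because demands and deliveries are bounded.

When (4.4) and (4.5) are added, the scalar products cancel. Thus the potential

$$
W[t]\stackrel{\rm def}{=}(t+1)\big(\mathrm{TLR}[t]-\Phi_{\rm av}[t]\big)+B[t]
$$

satisfies $W[t]-W[t-1]\le\sum_iG/\chi_i[t-1]$. Summing and using $(t+1)b_t\ge b_0$, we get

$$
W[t]\le C\,(t+1)\,b_t,\qquad t\ge0,\qquad\text{with }C=G+|W[0]|/b_0 .
$$

Finally, $(t+1)\big(\sum_ix_i[t]-e\big)=-\sum_iz_i[t]\le\sum_ia_i[t]$. With $c=\frac12\min_{i,j}\zeta_i^{(j)}$, the Cauchy–Schwarz inequality gives

$$
(t+1)^2F[t]\le\Big\|\sum_ia_i[t]\Big\|^2\le\Big(\sum_i\chi_i[t]\Big)\sum_i\frac{\|a_i[t]\|^2}{\chi_i[t]}\le(t+1)\,d_t\,\frac{B[t]}c .
$$

Inserting this lower bound for $B[t]$ into the estimate for $W[t]$ proves (4.3). ∎

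We can now prove the convergence theorem.

**Theorem 4.1** (cf. [5, Theorem 4.1]) *Let Assumptions 2.1 and 2.2 hold, and let the confidence parameters be nondecreasing with*

$$
\chi_i[t]-\chi_i[t-1]\to0,\qquad\chi_i[t]\to\infty,\qquad i=1,\dots,I. \tag{4.6}
$$

*Then every run of AFGE has the following properties.*

(a) *The limits $q_i^*=\lim_{t\to\infty}q_i[t]$ exist in $(0,\infty)$. The distance from $(p[t],x[t])$ to the set of Fisher–Gale equilibria w.r.t. $q_1^*,\dots,q_I^*$ tends to zero.*

(b) *The errors in revenue, welfare and feasibility satisfy*

$$
\big|\mathrm{TLR}[t]-\Phi^*\big|+\big|\Phi(x[t])-\Phi^*\big|+\sqrt{F[t]}=O(b_t+d_t).
$$

*For $\chi_i[t]=\sqrt{t+1}$, the right-hand side is $O(1/\sqrt t)$.*

*Proof* By (4.6), $b_t$ and $d_t$ are arithmetic means of null sequences, so both tend to zero. The inequality of arithmetic and geometric means and the concavity of $u_i$ give $v_i[t]\le u_i(x_i[t])$. In particular, $\Phi_{\rm av}[t]\le\Phi(x[t])$. Combining (3.2) with Lemma 4.1, we obtain

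$$
\Phi(y)+\Big\langle p[t],e-\sum_iy_i\Big\rangle+\frac c{d_t}F[t]\le\sum_iw_i\ln v_i[t]+Cb_t\qquad\text{for all }y\in X. \tag{4.7}
$$

*Boundedness.* Take $y=\bar x$. The right-hand side of (4.7) is bounded above, and $e-\sum_i\bar x_i>0$. Hence $p[t]$ is bounded and $F[t]\to0$. Let $(p^*,x^*,v^*)$ be any limit point of the bounded sequence $(p[t],x[t],v[t])$. Then $\sum_ix_i^*\le e$, and $v_i^*\le u_i(x_i^*)$ by upper semicontinuity. In the limit, (4.7) gives

$$
\Phi(y)+\Big\langle p^*,e-\sum_iy_i\Big\rangle\le\sum_iw_i\ln v_i^*\qquad\text{for all }y\in X. \tag{4.8}
$$

The left-hand side is finite at $\bar x$, so all $v_i^*$ are positive.

*Market clearing.* Take $y=x^*$ in (4.8):

$$
\sum_iw_i\ln\frac{u_i(x_i^*)}{v_i^*}+\Big\langle p^*,e-\sum_ix_i^*\Big\rangle\le0 .
$$

Every term is nonnegative, so every term vanishes. Thus $v_i^*=u_i(x_i^*)$, and condition (ii) of Definition 2.1 holds.

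*Optimality and budgets.* Fix $i$ and $y_i\in X_i$. Apply (4.8) to the allocation $x^*$ with its $i$th bundle replaced by $(1-\theta)x_i^*+\theta y_i$. By concavity, for small $\theta>0$,

$$
w_i\ln\Big(1+\theta\,\frac{u_i(y_i)-v_i^*}{v_i^*}\Big)\le\theta\,\langle p^*,y_i-x_i^*\rangle .
$$

Divide by $\theta$ and let $\theta\to0$. With $q_i^*=w_i/v_i^*$, we get

$$
q_i^*u_i(y_i)-\langle p^*,y_i\rangle\le w_i-\langle p^*,x_i^*\rangle. \tag{4.9}
$$

Equality holds at $y_i=x_i^*$, and $y_i=0$ gives $\langle p^*,x_i^*\rangle\le w_i$. This is condition (i).

*Utility prices.* Let $(p',x',v')$ be another limit point. Put $y_i=x_i'$ in (4.9) and sum over $i$. Since $\langle p^*,\sum_ix_i'\rangle\le\langle p^*,e\rangle=\langle p^*,\sum_ix_i^*\rangle$, we obtain $\sum_iw_iv_i'/v_i^*\le\sum_iw_i$. Adding the same inequality with the two limit points exchanged gives

$$
\sum_iw_i\,\frac{(v_i'-v_i^*)^2}{v_i'\,v_i^*}\le0 .
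$$

Hence $v'=v^*$, and so $q_i[t]\to q_i^*$. Every limit point of the bounded sequence $(p[t],x[t])$ is therefore an equilibrium w.r.t. these utility prices. This proves (a).

*Rate.* The right-hand side of (4.8) equals $\Phi(x^*)$. Taking feasible $y$ in (4.8) shows that this value is $\Phi^*$, and then $\mathrm{TLR}[t]\ge\Phi^*$ by (3.2). We now use Lemma 4.1, followed by (4.8) with $y=x[t]$:

$$
\Phi^*+\frac c{d_t}F[t]\;\le\;\mathrm{TLR}[t]+\frac c{d_t}F[t]\;\le\;\Phi(x[t])+Cb_t\;\le\;\Phi^*+\|p^*\|\sqrt{F[t]}+Cb_t. \tag{4.10}
$$

The two ends form a quadratic inequality for $\sqrt{F[t]}$, which yields

$$
\sqrt{F[t]}\le\frac{\|p^*\|}c\,d_t+\sqrt{\frac Cc\,b_td_t}=O(b_t+d_t).
$$

So all members of (4.10) lie within $O(b_t+d_t)$ of $\Phi^*$, and the estimate in (b) follows. For $\chi_i[t]=\sqrt{t+1}$ we have $d_t=I/\sqrt{t+1}$ and $b_t\le I(1+2\sqrt t)/(t+1)$. ∎

**Remark 4.1** (*Form of the rate*) By (3.2) and (4.8), the minimal value $\mathrm{TLR}^*$ of the total logarithmic revenue equals $\Phi^*$ and is attained at the common prices $(p^*,\dots,p^*)$. In [5], the rate is expressed by the estimate

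$$
\mathrm{TLR}[t]-\mathrm{TLR}^*-C_1d_t\le\mathrm{TLR}[t]-\Phi(x[t])+\frac c{d_t}F[t]\le Cb_t .
$$

It follows from (4.10) for any $C_1\ge\|p^*\|^2/(4c)$, because $\|p^*\|\sqrt{F[t]}\le cF[t]/d_t+C_1d_t$. The rate cannot be read as a bound on the distance to the equilibria (Example A.3).

## Appendix

The first two examples show that two of our hypotheses cannot be omitted, although they are not printed in the statement of [5, Theorem 4.1]. The third concerns the meaning of the rate. Each example has one good and one producer, with $\zeta_i=1$ and $p_i[0]=0$.

### Monotonicity of Confidence Parameters

Monotonicity is assumed in [5, Lemmas 4.1 and 4.2], on which the proof given there rests. Condition (4.6) alone does not imply convergence.

**Example A.1** Let $I=2$, $e=3$, $X_i=[0,1]$, $u_i(x)=x$ and $w_i=2$. Supply exceeds all possible consumption, so every equilibrium price is zero. We construct a run with a common confidence sequence $\chi[t]$ satisfying (4.6) in which $p[t]\ge1/42$ for all $t\ge2$.

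For $m\ge0$ put

$$
k_m=\big\lceil(3/2)^m\big\rceil,\qquad\gamma_m=\frac{k_m(2k_m-1)}{2^m},\qquad\tau_0=2,\qquad\tau_{m+1}=2\tau_m+6k_m+1 .
$$

Then $(\tau_m+1)/2^m=3+3\sum_{r<m}k_r/2^r$ lies in $[3,21]$. Let $\chi[0]=\chi[1]=1$, and

$$
\chi[\tau_m+r]=\gamma_m\quad(0\le r\le2k_m),\qquad
\chi[\tau_m+2k_m+r]=\frac{\gamma_m}{1+9r/(k_m+1)}\quad(0\le r\le k_m).
$$

Between $\tau_m+3k_m$ and $\tau_{m+1}$, interpolate linearly. Since $\gamma_m\sim2(9/8)^m$, we have $\chi[t]\to\infty$. The increments on $[\tau_m,\tau_{m+1}]$ are $O(\gamma_m/k_m+\gamma_m/\tau_m)$, which tends to zero. Thus (4.6) holds.

At prices not exceeding $2$, each consumer demands one unit. If the whole supply goes to one consumer, then $z_i$ rises by $2$ for the winner and falls by $1$ for the loser. Write $S_i[t]=(t+1)p_i[t]$, so that $S_i[t+1]=S_i[t]+a_i[t]/\chi[t]$. We claim that at time $\tau_m$ the consumers can be labelled $\alpha,\beta$ so that

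$$
S_\alpha=2^m-1,\qquad S_\beta=2^{m+1}-1,\qquad z_\alpha=0,\qquad z_\beta=\tau_m+1. \tag{A.1}
$$

Give the supply at $t=0$ to consumer 1. Consumer 2 then wins at $t=1,2$, and (A.1) holds for $m=0$.

Assume (A.1), and abbreviate $\tau=\tau_m$ and $k=k_m$. Consumer $\alpha$ loses at the times $\tau+r$ for $1\le r\le2k$, with

$$
a_\alpha[\tau+r]=r,\qquad S_\alpha[\tau+r]=2^m-1+\frac{r(r-1)}{2\gamma_m}.
$$

At $r=2k$ there is a tie, which the producer resolves in favor of $\beta$. Afterwards $\alpha$ wins, and $a_\alpha[\tau+2k+r]=2(k-r)$ for $0\le r\le k$. This raises $S_\alpha$ by a further

$$
\frac1{\gamma_m}\sum_{r=0}^k2(k-r)\Big(1+\frac{9r}{k+1}\Big)=\frac{k(k+1)+3k(k-1)}{\gamma_m}=2^{m+1}.
$$

Meanwhile $z_\beta$ reaches $\tau+1+4k$ at time $\tau+2k$ and then falls to zero at time $\tau_{m+1}$. So $S_\beta$ does not change, and (A.1) holds for $m+1$ with the labels exchanged.

On $[\tau_m,\tau_{m+1}]$ the prices are at most $2^{m+2}/(\tau_m+1)\le4/3$, which justifies the unit demands used above. The highest price is at least $2^m/(\tau_{m+1}+1)\ge1/42$.

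### Semicontinuity of Utilities

**Example A.2** Let $I=2$, $e=1$, $X_i=[0,2]$ and $w_i=1$. Let $u_2(x)=x$, and let $u_1(0)=0$ and $u_1(x)=1$ for $x>0$. All assumptions hold except the upper semicontinuity of $u_1$.

Give the supply at $t=0$ to consumer 1, and let this consumer demand $2^{-t-1}$ at time $t$. Then $z_1[t]\ge0$ and $p_1[t]=0$ for all $t$, so these demands are optimal. The run is well defined, and $q_1[t]=1$. However, no equilibrium with $q_1=1$ exists. At price zero, consumer 2 demands more than the supply. At a price $p>0$, the function $u_1(x)-px$ has no maximizer.

### Distance to Equilibrium

**Example A.3** Let $I=1$, $e=1$, $X_1=[0,2]$, $w_1=2$ and

$$
u_1(x)=1+x-\tfrac34|x-1|^{4/3}.
$$

Take any confidence parameters allowed in Theorem 4.1. The welfare optimum is $x^*=1$, so $q_1^*=1$, and the only equilibrium for this utility price is $(p^*,x^*)=(1,1)$. For $p$ near $1$, the demand $1+h$ satisfies

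$$
p=\frac{2u_1'(1+h)}{u_1(1+h)}=1-\sqrt[3]{h}+O(|h|).
$$

Hence $|h|=O(|p-1|^3)$. Suppose that $|p[t]-1|=O(1/\sqrt t)$. Then $g_1[t]=O(t^{-3/2})$, and the backlog is bounded. The forecasts (4.1) tend to zero, and so do their averages $p[t]$. This contradiction shows that the distance to equilibrium is not $O(1/\sqrt t)$.
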